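# Smoothness limits convergence speed beyond the over-parameterized regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Robin, Scaman and Lelarge proposed to prove convergence of gradient flow, with finitely many parameters and infinite data, by bounding a Rayleigh quotient over a class of targets. We determine the best such bound that any parameterization can offer. For single sine waves of bounded amplitude and frequency, the optimal worst-case decay of the quadratic loss depends only on the regularity of the parameterization. It is $e^{-ct}$ for Lipschitz maps, $t^{-2}$ for $C^k$ maps with $2\le k<\infty$, $t^{-3/2}$ for $C^\infty$ maps, and $t^{-1}$, up to logarithms, for analytic maps. The lower bounds hold for every architecture, every finite number of parameters and every initialization law, and they extend to teacher networks. With $n$ samples, beating $t^{-2}$ on single-neuron teachers requires $n$ parameters.

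## 1 Introduction

The neural tangent kernel of a finite network cannot be positive definite on infinite data. Robin et al. (2022) observed that convergence only requires positivity in the direction of the residual, which prior knowledge of the target may provide. We study how far this idea can go when the network is designed freely for a known class of targets.

**Overview.** Let $\mathcal D$ be a data distribution and $H=L^2(\mathcal D)$. A network map $F:\mathbb R^m\to H$ is trained on a target $f\in\mathcal F_0$ by gradient flow on $\mathcal L_f(\theta)=\|F(\theta)-f\|^2$. The Rayleigh quotient of the tangent kernel at the residual equals $\mathrm R_f=\|\nabla\mathcal L_f\|^2/(4\mathcal L_f)$. A bound $\mathrm R_f\ge c\,\mathcal L_f^{\kappa}$ is a Kurdyka–Łojasiewicz inequality. It gives linear convergence when $\kappa=0$, and a loss $O(t^{-1/\kappa})$ otherwise. We look for the least $\kappa$ achievable with one constant $c$ for the whole class.

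**Context.** Liu et al. (2022) noted that $\kappa=0$ is impossible with arbitrary labels and fewer parameters than samples. Robin et al. (2022) avoid this obstruction by restricting the targets. They bound the quotient by a constant near sums of sine waves, assuming separated frequencies and amplitudes bounded away from zero (their Proposition 4.7). For two-layer networks they obtain $\kappa=1$, up to an additive error in the loss (their Proposition 4.6).

Slow convergence is known for particular architectures. Xu and Du (2023) prove a rate $t^{-3}$ for over-parameterized ReLU networks learning one neuron, and Xiong et al. (2024) prove a lower bound of order $t^{-2}$ in matrix sensing. Wojtowytsch and E (2020) and Na and Yang (2025) treat shallow networks on targets that are hard to approximate. These results leave open that another parameterization is faster.

For arbitrary parameterizations, the closest work is by Yarotsky (2024). It studies which targets gradient flow can learn with few parameters, without addressing speed. Levin et al. (2025) show that smooth parameterizations can create spurious stationary points where the tangent cone of the class is not a linear space. Fukumizu (2003) studied the statistical effect of the infinite-dimensional tangent cones of neural network classes.

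**Challenges.** A rank argument at a single parameter does not bound the speed. The quotient matters only along trajectories, and a network may send nearby targets to distant parameters, each with a suitable tangent kernel. We must therefore measure how fast gradient flow can separate two targets.

**Contributions.** For the class of single sine waves, we obtain the following exact exponents.

| Regularity of $F$ | Least $\kappa$ | Resulting loss |
|---|---|---|
| Lipschitz | $0$ | $e^{-ct}$ |
| $C^{1,1}$, or $C^k$ with $2\le k<\infty$ | $1/2$ | $t^{-2}$ |
| $C^\infty$ | $2/3$ | $t^{-3/2}$ |
| Analytic | $1$ | $t^{-1}$ |

Sec. 2 contains definitions. Sec. 3 gives lower bounds for every class with an infinite-dimensional tangent cone, followed by general constructions. Sec. 4.1 establishes the table, Sec. 4.2 treats teacher networks, and Sec. 4.3 treats finite data.

## 2 Definitions for uniform convergence and singular classes

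Throughout, $m$ is finite and $\mathcal F_0\subset H$ is bounded. Positive constants $c,C$ may depend on the network map and the class, but not on the target or on time.

**Definition 2.1 (Regularity).** A network map is $C^{1,1}$ if its differential is locally Lipschitz. It is *analytic* if it is $C^\infty$ and $\theta\mapsto\langle v,F(\theta)\rangle$ is real-analytic for every $v\in H$.

When $\mathcal D$ has compact support, networks of any depth with sine, tanh, softplus or GELU activations are analytic. The merely Lipschitz map that we construct is smooth near all the trajectories considered, so its flows are classical.

We write $\theta_t^f$ for the solution of $\dot\theta=-\nabla\mathcal L_f(\theta)$ started at $\theta_0$. The initialization does not depend on $f$.

**Definition 2.2 (Exponent).** The pair $(F,\theta_0)$ *learns $\mathcal F_0$ with exponent $\kappa\ge0$* if
$$\|\nabla\mathcal L_f(\theta^f_t)\|^2\ge c\,\mathcal L_f(\theta_t^f)^{1+\kappa}\qquad\text{for all } f\in\mathcal F_0,\ t\ge0 .$$

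By integration, the loss is then at most $C(1+t)^{-1/\kappa}$ on the whole class, or $Ce^{-ct}$ if $\kappa=0$.

**Definition 2.3 (Singular point).** A *tangent direction* of $\mathcal F_0$ at $f_0\in H$ is a norm limit of $(f_j-f_0)/\|f_j-f_0\|$, where $f_j\in\mathcal F_0\setminus\{f_0\}$ tends to $f_0$. The point $f_0$ is *singular* if these directions span an infinite-dimensional space.

**Definition 2.4 (Compact secants).** A class has *compact secants* if the vectors $(f-f')/\|f-f'\|$, for distinct $f,f'$ in the class, form a relatively compact subset of $H$.

The image of a compact set under an analytic map has compact secants (Appendix A.3).

## 3 Stability to obtain limits on Kurdyka–Łojasiewicz inequalities

### 3.1 Context: finite length and continuity of the learned parameters

Fix a $C^{1,1}$ map $F$, an initialization $\theta_0$, and a non-increasing function $\phi:\mathbb R_+\to\mathbb R_+$. The targets learned at speed $\phi$ form the set
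$$\mathcal K_\phi=\{f\in H:\ \mathcal L_f(\theta^f_t)\le\phi(t)\text{ for all }t\ge0\}.$$
This set is closed, because flows depend continuously on the target.

By Cauchy–Schwarz, the length of a trajectory between times $t$ and $t+T$ is at most $\sqrt{T\mathcal L_f(\theta_t^f)}$. Summing over dyadic intervals gives
$$\ell(t):=\sup_{f\in\mathcal K_\phi}\int_t^\infty\|\dot\theta^f_s\|\,ds\ \le\ 2\int_{t/2}^\infty\sqrt{\phi(s)/s}\,ds. \tag{1}$$
Suppose this integral converges. Then all trajectories with $f\in\mathcal K_\phi$ stay in one ball and converge uniformly. Their limit $\theta_\infty^f$ is continuous in $f$ and satisfies $F(\theta^f_\infty)=f$.

Yarotsky (2024), following DeVore et al. (1989), used continuity in the target to derive topological obstructions. We will need a modulus of continuity.

### 3.2 Contribution: speed limits at singular points

**Proposition 3.1 (Stability).** *Suppose that two flows, with targets $f$ and $f'$, stay in a ball where $dF$ is $B$-Lipschitz. Let $h_t,h'_t$ be their residuals and $\delta_t=\theta_t^{f'}-\theta_t^f$. Then*
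$$\frac{d}{dt}\|\delta_t\|^2\le\|f'-f\|^2+2B\,(\|h_t\|+\|h'_t\|)\,\|\delta_t\|^2 .$$

Thus only a large residual can amplify the difference between two targets. A network that converges too quickly leaves itself no time to separate them.

For $C^\infty$ maps we also use a gap in the possible speeds of a single trajectory.

**Proposition 3.2 (Gap).** *If $F$ is $C^\infty$ and a gradient flow has loss $o(t^{-3/2})$, then its loss is $O(t^{-2})$.*

**Proposition 3.3 (Tangent directions of learnable sets).** *At every point, the tangent directions of $\mathcal K_\phi$ span*

*(a) a space of dimension at most $m$, if $F$ is $C^{1,1}$ and $\phi(t)=o(t^{-2})$;*

*(b) a finite-dimensional space, if $F$ is $C^\infty$ and $\phi(t)=o(t^{-3/2})$;*

*(c) a finite-dimensional space, if $F$ is analytic and $\int_1^\infty\sqrt{\phi(t)/t}\,dt<\infty$.*

In the three cases, moving the target by $\varepsilon$ moves the learned parameters by $o(\sqrt\varepsilon)$, by a power of $\varepsilon$, and by $o(1)$, respectively. The more regular $F$ is, the weaker the modulus needed to confine the change of output to finitely many directions.

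**Proposition 3.4 (Speed limits).** *Let $\mathcal F_0$ have a singular point, and let $\theta_0$ be drawn from any law. Suppose there is $\pi>0$ such that, for each $f\in\mathcal F_0$,*
$$\mathbb P_{\theta_0}\big(\mathcal L_f(\theta_t^f)\le\phi(t)\text{ for all }t\big)\ge\pi .$$

*(a) If $F$ is $C^{1,1}$, then $\limsup_{t\to\infty}t^2\phi(t)>0$.*

*(b) If $F$ is $C^\infty$, then $\limsup_{t\to\infty}t^{3/2}\phi(t)>0$.*

*(c) If $F$ is analytic, then $\int_1^\infty\sqrt{\phi(t)/t}\,dt=\infty$.*

*In particular, learning $\mathcal F_0$ with exponent $\kappa$ requires $\kappa\ge1/2$, $\kappa\ge2/3$ and $\kappa\ge1$, respectively.*

These four propositions are proved in Appendices A.1–A.5.

### 3.3 Contribution: matching network maps

**Proposition 3.5.** *Every bounded class with compact secants is learned, with finitely many parameters and a fixed initialization,*

- *with exponent $0$ by a Lipschitz map,*
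- *with exponent $1/2$ by a map with globally Lipschitz differential,*
- *with exponent $1$ by an analytic map.*

The proof is in Appendix A.6. We write the class as a nearly flat graph and smooth it at a scale $r$, which is itself trained. The three maps correspond to three metrics on the same parameter domain. For the exponent $1/2$, the metric is realized in Euclidean space by a version of the snowflake embedding of Assouad (1983).

## 4 Case studies

### 4.1 Periodic signal recovery, exact exponents

Let $\mathcal D$ be uniform on $[-R,R]$, and let $I\subset(0,\infty)$ be a compact interval of positive length. With $e_\omega(x)=\sin(\omega x)$, define
$$\mathcal S_M=\Big\{\sum_{i=1}^M a_ie_{\omega_i}:\ |a_i|\le1,\ \omega_i\in I\Big\}.$$

**Proposition 4.1.** *The least exponent with which $\mathcal S_1$ can be learned is $0$ for Lipschitz maps, $1/2$ for $C^{1,1}$ maps and for $C^k$ maps ($2\le k<\infty$), $2/3$ for $C^\infty$ maps, and $1$ for analytic maps. For $\mathcal S_M$, all these lower bounds hold, and those for Lipschitz, $C^{1,1}$ and analytic maps are attained.*

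*Proof.* The functions $e_\omega$ are linearly independent, and each gives a tangent direction at $0$. Proposition 3.4 yields the lower bounds. The class $\mathcal S_M$ is an analytic image of a compact set, so Proposition 3.5 applies. The $C^k$ and $C^\infty$ maps for $\mathcal S_1$ are built in Appendix A.7. ∎

These last two maps take a linear measurement of the target and amplify it along an unstable direction. The amplification is polynomial in time for the $C^k$ map, and stretched-exponential for the $C^\infty$ map.

The result explains the hypotheses of Robin et al. (2022, Proposition 4.7). If amplitudes may vanish, no $C^{1,1}$ parameterization of any finite size has a uniformly positive Rayleigh quotient. The same holds with unit amplitudes if separation is dropped. Indeed, the targets $e_{\omega+\varepsilon}-e_\omega$ produce the independent tangent directions $x\cos(\omega x)$ at $0$. Initializing near the true frequencies does not help, since $I$ may be arbitrarily short.

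### 4.2 Teacher networks with analytic activation

Let $\sigma:\mathbb R\to\mathbb R$ be analytic and not a polynomial, and let $\mathcal D$ have compact support in a Euclidean space. Let $\mathcal T_M$ be the class of functions $\sum_{i\le M}a_i\sigma(w_i\cdot x+b_i)$ with $|a_i|,\|w_i\|,|b_i|\le1$.

These neurons span a dense subspace of $H$, by a classical argument (Leshno et al., 1993). If $v$ is orthogonal to all of them, differentiate $j$ times at $w=0$, choosing $b$ with $\sigma^{(j)}(b)\neq0$. This shows that $v$ is orthogonal to every polynomial, so $v=0$.

**Proposition 4.2.** *If $\mathcal D$ has infinite support, the least exponent for $\mathcal T_M$ is $0$ for Lipschitz maps, $1/2$ for $C^{1,1}$ maps and $1$ for analytic maps. For $C^\infty$ maps it is at least $2/3$.*

*Proof.* By density, $0$ is singular. The class has compact secants. Apply Propositions 3.4 and 3.5. ∎

The inequality of Robin et al. (2022, Proposition 4.6) has right-hand side proportional to $(\mathcal L-\varepsilon)_+^2$. Consider a version with $\varepsilon=0$, valid along the flow and uniform over one-neuron teachers. For analytic students of any finite width and depth, its power cannot be lower than $2$. Some analytic map attains the power $2$.

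### 4.3 Finite data, the return of over-parameterization

**Proposition 4.3.** *Let the support of $\mathcal D$ consist of $n$ points. If a $C^{1,1}$ map with $m$ parameters and a fixed initialization satisfies $\sup_{f\in\mathcal T_1}\mathcal L_f(\theta_t^f)=o(t^{-2})$, then $m\ge n$.*

*Proof.* The tangent directions of $\mathcal T_1$ at $0$ span $H$, which has dimension $n$. Apply Proposition 3.3(a). ∎

With $m=n$, a linear map converges linearly for all labels. For uniform linear convergence with a $C^{1,1}$ map, knowing that the labels come from one neuron therefore saves no parameter.

## 5 Conclusion

On classes with a singular point, the regularity of the network map limits every uniform Rayleigh quotient bound, and adding finitely many parameters does not lift the limit. For single sine waves we have determined the limit exactly in each regularity class considered.

The lower bounds concern the worst case over a class, so an individual target may converge faster. They do not cover ReLU students, which are not $C^{1,1}$. The matching maps are built for the purpose and are not standard architectures. We do not know whether $C^\infty$ maps attain the exponent $2/3$ on sums of several sine waves.

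## A Appendix

In this appendix, $|\cdot|$ denotes finite-dimensional Euclidean norms.

### A.1 Proof of stability (Proposition 3.1)

Let $\theta,\theta'$ be the two current parameters and $D=F(\theta')-F(\theta)$. Both $dF_\theta\,\delta$ and $dF_{\theta'}\delta$ are within $B|\delta|^2/2$ of $D$. Hence
$$\frac{d}{dt}|\delta|^2=-4\langle dF_{\theta'}\delta,h'\rangle+4\langle dF_\theta\,\delta,h\rangle\le-4\langle D,h'-h\rangle+2B(\|h\|+\|h'\|)|\delta|^2 .$$
Since $h'-h=D-(f'-f)$, the first term is at most $-4\|D\|^2+4\|D\|\|f'-f\|\le\|f'-f\|^2$. ∎

### A.2 Proof of the gap (Proposition 3.2)

Apply the length estimate (1) to the given trajectory. It converges, and its length after time $T$ is $o(T^{-1/4})$. After translations, assume that the target is $0$, that $\theta_t\to0$, and that $F(0)=0$. We may also assume that $\mathcal L=\|F\|^2$ never vanishes along the flow.

**Step 1: the loss dominates $|\theta|^6$.** For every $T>0$,
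$$|\theta_t|\le\sqrt{T\mathcal L(\theta_t)}+\int_T^\infty|\dot\theta_s|\,ds .$$
Take $T=\tau\mathcal L(\theta_t)^{-2/3}$, let $t\to\infty$, and then let $\tau\to0$. This gives
$$|\theta_t|^6=o(\mathcal L(\theta_t)). \tag{2}$$

**Step 2: an Euler identity.** Write $F(\theta)=J\theta+Q(\theta,\theta)+O(|\theta|^3)$, with $Q$ symmetric and bilinear. Let $\Pi$ be the orthogonal projection onto $(\ker J)^\perp$, and set $X=\theta+\Pi\theta$. Then
$$|\Pi\theta|\le C\|J\theta\|\le C(\|F(\theta)\|+|\theta|^2), \tag{3}$$
and $dF_\theta X=2F(\theta)+2Q(\theta,\Pi\theta)+O(|\theta|^3)$. It follows that
$$\langle\nabla\mathcal L,X\rangle=4\mathcal L+O\big(|\theta|\mathcal L+|\theta|^3\sqrt{\mathcal L}\big). \tag{4}$$

**Step 3: the gradient is steep between orders four and six.** We claim that, for some $\tau>0$,
$$0<|\theta|\le\tau,\quad |\theta|^6/\tau\le\mathcal L\le\tau|\theta|^4\quad\Longrightarrow\quad|\theta||\nabla\mathcal L|\ge7\mathcal L. \tag{5}$$
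The argument follows the analysis of characteristic exponents by Kurdyka et al. (2000).

Let $\mathcal P$ be the Taylor polynomial of $\mathcal L$ of degree six, so that
$$|\mathcal L-\mathcal P|+|\theta||\nabla\mathcal L-\nabla\mathcal P|=O(|\theta|^7).$$
If (5) fails for every $\tau$, the origin lies in the closure of
$$\{(\theta,\tau):\ \tau>0,\ \ |\theta|^6<\tau\mathcal P,\ \ \mathcal P<\tau|\theta|^4,\ \ |\theta|^2|\nabla\mathcal P|^2<64\mathcal P^2\}.$$
This set is defined by strict polynomial inequalities. The curve selection lemma (Milnor, 1968, Lemma 3.1) gives an analytic arc $(\theta(s),\tau(s))$ that starts at the origin and lies in the set for $s>0$.

Let $\alpha$ and $\beta$ be the orders of vanishing of $\theta(s)$ and $\mathcal P(\theta(s))$. Since $\mathcal P=o(|\theta|^4)$ along the arc, $\beta>4\alpha$. We also have $\mathcal L\sim\mathcal P$ and $|\theta|^3=o(\sqrt{\mathcal L})$ there, and (3) gives $s\theta'(s)=\alpha X+o(|\theta|)$. Using $|\theta||\nabla\mathcal P|\le8\mathcal P$ and (4),
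$$\beta\mathcal P\sim\langle\nabla\mathcal P,s\theta'(s)\rangle=\alpha\langle\nabla\mathcal L,X\rangle+o(\mathcal P)\sim4\alpha\mathcal P .$$
This contradiction proves (5).

**Step 4: conclusion.** By (2), for all late times $|\theta_t|\le\tau$ and $\mathcal L\ge|\theta_t|^6/\tau$. Suppose that $\mathcal L\le\tau|\theta_t|^4$ at such a time. By (5), for $j\in\{4,6\}$,
$$\frac{d}{dt}\log\frac{\mathcal L}{|\theta|^j}\le-\frac{|\nabla\mathcal L|^2}{\mathcal L}+j\frac{|\nabla\mathcal L|}{|\theta|}<0 .$$
The case $j=4$ shows that $\mathcal L\le\tau|\theta|^4$ persists. The case $j=6$ then contradicts (2).

Hence $\mathcal L>\tau|\theta|^4$ at all late times. By (2) and (4), we also have $2|\theta||\nabla\mathcal L|\ge3\mathcal L$ eventually. Together these give $|\nabla\mathcal L|^2\ge c\mathcal L^{3/2}$, which integrates to $\mathcal L=O(t^{-2})$. ∎

### A.3 Directions of analytic maps

The next lemma uses the ideal generated by the coordinates of a map, as in the theory of Bautin ideals (see Françoise and Yomdin, 1997).

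**Lemma A.1.** *Let $\Psi:\mathbb R^l\to H$ be analytic and $x_0\in\mathbb R^l$. Consider all sequences $w_j=\Psi(x_j)/\|\Psi(x_j)\|$ with $x_j\to x_0$ and $\Psi(x_j)\ne0$.*

*(i) Their limits lie in one finite-dimensional subspace.*

*(ii) Each of them has a convergent subsequence.*

*Proof.* Take $x_0=0$. The ring of convergent power series is Noetherian. Hence there are $v_1,\dots,v_N\in H$ such that every $v\in H$ satisfies
$$\langle v,\Psi(x)\rangle=\sum_{i=1}^Nc^v_i(x)\,\langle v_i,\Psi(x)\rangle \tag{6}$$
near $0$, with analytic coefficients $c_i^v$.

(i) Every limit $w$ satisfies $\langle v,w\rangle=\sum_ic_i^v(0)\langle v_i,w\rangle$ for all $v$. These equations define a subspace on which $w\mapsto(\langle v_i,w\rangle)_{i\le N}$ is injective.

(ii) Let $H_n$ be the set of $v$ for which (6) holds on $\{|x|\le1/n\}$ with coefficients that are $n$-Lipschitz and bounded by $n$. These sets are convex and symmetric, and they cover $H$. They are closed by the Arzelà–Ascoli theorem. By Baire's theorem, one of them contains a ball centered at $0$. Taking the supremum over unit vectors $v$ in (6) gives, for large $j,j'$,
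$$\|w_j-w_{j'}\|\le C(|x_j|+|x_{j'}|)+C\sum_i|\langle v_i,w_j-w_{j'}\rangle| .$$
Any subsequence along which the $N$ numbers $\langle v_i,w_j\rangle$ converge is therefore Cauchy. ∎

Applying (ii) to $(x,x')\mapsto\Psi(x)-\Psi(x')$ shows that analytic images of compact sets have compact secants.

### A.4 Proof of the bound on tangent directions (Proposition 3.3)

In all three cases the integral in (1) converges. Since $\mathcal K_\phi$ is closed, it suffices to consider points $f_0\in\mathcal K_\phi$. Let $f\in\mathcal K_\phi$ with $\varepsilon=\|f-f_0\|\to0$, and set $\delta_t=\theta^f_t-\theta^{f_0}_t$ and $\theta_*=\theta_\infty^{f_0}$. Then
$$f-f_0=F(\theta_*+\delta_\infty)-F(\theta_*),\qquad|\delta_\infty|\le|\delta_T|+2\ell(T)\quad\text{for all }T. \tag{7}$$

**(a)** Both residuals are $o(1/t)$, uniformly in $f$. By Proposition 3.1, there is $t_0>0$ such that
$$\frac d{dt}|\delta_t|^2\le\varepsilon^2+\frac{|\delta_t|^2}{2t}\qquad\text{for }t\ge t_0 .$$
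Grönwall's lemma on $[0,t_0]$ gives $|\delta_{t_0}|^2\le C_0\varepsilon^2t_0$, where we take $C_0\ge2$. By comparison, $|\delta_t|^2\le C_0\varepsilon^2t$ for all $t\ge t_0$.

By (1), $\ell(T)=o(T^{-1/2})$. Choosing $T=\tau/\varepsilon$ in (7) gives $|\delta_\infty|\le(\sqrt{C_0\tau}+o(1))\sqrt\varepsilon$. As $\tau>0$ is arbitrary, $|\delta_\infty|^2=o(\varepsilon)$. Thus $f-f_0=dF_{\theta_*}\delta_\infty+o(\varepsilon)$, and every tangent direction lies in the range of $dF_{\theta_*}$.

**(b)** By Proposition 3.2, the residual for $f_0$ has norm at most $C/t$. The residual for $f$ therefore has norm at most $C/t+C|\delta_t|+\varepsilon$. As long as $1\le t\le1/\varepsilon$ and $|\delta_t|\le1/t$, Proposition 3.1 gives
$$\frac d{dt}|\delta_t|^2\le\varepsilon^2+\frac\nu t|\delta_t|^2,$$
with a constant $\nu\ge2$ independent of $f$. Since $|\delta_1|\le C\varepsilon$, we obtain $|\delta_t|^2\le C\varepsilon^2t^\nu$.

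Let $T=\varepsilon^{-1/(\nu+2)}$. For $t\le T$, the last bound gives $t^2|\delta_t|^2\le C\varepsilon<1$, so the conditions persist until time $T$. By (7) and (1),
$$|\delta_\infty|\le CT^{-1/4}=C\varepsilon^{1/(4\nu+8)}.$$
Expand $F$ at $\theta_*$ to an order $j\ge4\nu+8$. The remainder in (7) is $o(\varepsilon)$. Every tangent direction therefore lies in the span of the partial derivatives of $F$ at $\theta_*$ of order at most $j$.

**(c)** By Sec. 3.1, $\delta_\infty\to0$. Apply Lemma A.1(i) to $F-f_0$ at $\theta_*$. ∎

### A.5 Proof of the speed limits (Proposition 3.4)

Choose linearly independent tangent directions $w_1,w_2,\dots$ at the singular point, and for each $i$ a sequence $(f_{ij})_j$ in $\mathcal F_0$ producing $w_i$. Let $\mathcal E_i$ be the event that $f_{ij}\in\mathcal K_\phi$ for infinitely many $j$.

The reverse Fatou lemma gives $\mathbb P(\mathcal E_i)\ge\pi$. A second application shows that infinitely many $\mathcal E_i$ occur with probability at least $\pi$. For any initialization in this last event, $\mathcal K_\phi$ has a singular point. Proposition 3.3 gives (a)–(c).

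For the exponents, take $\phi(t)=C(1+t)^{-1/\kappa}$, or $\phi(t)=Ce^{-ct}$ when $\kappa=0$. ∎

### A.6 Construction of matching maps (Proposition 3.5)

Multiplying the class and the network map by the same constant only rescales time. We may thus assume $\|f\|\le1/10$ on $\mathcal F_0$.

**Step 1: a snowflake curve.** Let $\chi:\mathbb R_+\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<r<1$ and $|x|<1/2$, define $W(r,x)\in\mathbb C^{10}$ by
$$W_l(r,x)=\sum_{j\ge0,\ j\equiv l\ (\mathrm{mod}\ 10)}2^{-j/2}\chi(2^jr)\,e^{\mathrm i2^jx}.$$
Summing geometric series gives $|dW|\le Cr^{-1/2}$ and $|d^2W|\le Cr^{-3/2}$. With $\Delta=|x-x'|$, we claim that
$$|W(r,x)-W(r,x')|\ge\frac{0.4\,\Delta}{\sqrt{\max(r,\Delta)}}. \tag{8}$$
Choose $j$ with $2^j\max(r,\Delta)\in(1/2,1]$, and consider the coordinate containing the term $j$.

- This term changes by at least $0.9\cdot2^{j/2}\Delta$.
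- The earlier terms change by at most $2^{j/2}\Delta/31$ in total.
- The later terms vanish if $\Delta\le r$. Otherwise they change by at most $2\cdot2^{-j/2}/31\le4\cdot2^{j/2}\Delta/31$.

This proves (8). In particular, $C_1^{-1}\le r|\partial_xW|^2\le C_1$ for an absolute constant $C_1\ge1$. Fix $\eta=1/(10C_1^2)$.

**Step 2: a smoothed graph.** We project along a net of secants, as is standard for stable linear embeddings (see Puy et al., 2017). Let $V$ be the span of a finite $\eta/2$-net of the unit secants, and let $P$ be the orthogonal projection onto $V$. Then
$$\|(1-P)(f-f')\|\le\eta\,\|P(f-f')\|\qquad\text{for }f,f'\in\mathcal F_0 .$$
By Kirszbraun's extension theorem, there is an $\eta$-Lipschitz map $g:V\to H$ with $f=Pf+g(Pf)$ on $\mathcal F_0$.

If $V=H$ or $V=\{0\}$, an affine map proves the proposition. Otherwise identify $V$ with $\mathbb R^d$ and choose a unit vector $u\perp V$. For $p=(r,\xi)\in\mathbb R\times V$, set
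$$\Phi(p)=ru+\xi+\mathbb E\,g(\xi+rZ),\qquad Z\sim\mathcal N(0,I_d/d).$$
This is a linear isometry plus an $\eta$-Lipschitz map. For $r>0$ it is analytic, and differentiating the Gaussian kernel gives $\|d^2\Phi\|\le C/r$.

Each target is $f=\Phi(p_f)$ with $p_f=(0,Pf)$. Put $\gamma=d\Phi_p^\top(\Phi(p)-f)$. Then
$$(1-\eta)|p-p_f|\le\|\Phi(p)-f\|\le(1+\eta)|p-p_f|,\qquad|\gamma-(p-p_f)|\le3\eta|p-p_f|. \tag{9}$$

**Step 3: three metrics.** On $\Omega=(0,1)\times(-1/2,1/2)^d$, with a large constant $\Lambda$, consider the embeddings
$$\iota_0(p)=(\Lambda r,\xi),\qquad\iota_{1/2}(p)=\big(\Lambda\sqrt r,\,W(r,\xi_1),\dots,W(r,\xi_d)\big),\qquad\iota_1(p)=(\Lambda\log r,\xi).$$
Let $G=d\iota_\kappa^\top d\iota_\kappa$. In each case $\|G\|\le C\Lambda^2r^{-2\kappa}$, and uniformly on $\Omega$,
$$G^{-1}=\varsigma\,\big(\operatorname{diag}(0,D^{-1})+O(\Lambda^{-2})\big), \tag{10}$$
where $D$ is diagonal with entries in $[C_1^{-1},C_1]$.

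For $\kappa\in\{0,1\}$, this holds with $\varsigma=1$ and $D=I_d$. For $\kappa=1/2$, take $\varsigma=r$. The lower right block of $rG$ is then $D$, its upper left entry is at least $\Lambda^2/4$, and its other entries are bounded independently of $\Lambda$. The Schur complement formula gives (10).

**Step 4: the flow.** Consider $\dot p=-2G^{-1}\gamma$, started at $(1/10,0)$. The loss $\mathcal L=\|\Phi(p)-f\|^2$ decreases, so (9) gives $|p-p_f|<1/5$. Hence the flow stays in $\Omega$ as long as $r>0$.

Initially $|\xi-Pf|\le r$. Whenever equality holds, (9) and (10) give
$$\frac d{dt}\big(|\xi-Pf|-r\big)\le-2\varsigma r\,\big(C_1^{-1}-5\eta C_1-O(\Lambda^{-2})\big)<0,$$
provided $\Lambda$ is large. Fix such a $\Lambda$. The inequality $|\xi-Pf|\le r$ then persists, so $\mathcal L$ and $|\gamma|^2$ are both comparable to $r^2$. As $|\dot r|\le Cr$, the coordinate $r$ stays positive. Finally,
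$$-\dot{\mathcal L}=4\gamma^\top G^{-1}\gamma\ge c\,r^{2+2\kappa}\ge c\,\mathcal L^{1+\kappa}.$$

It remains to find a map $F$ of the required regularity such that, on $\Omega$,
$$F(\iota_\kappa(p))=\Phi(p),\qquad dF_{\iota_\kappa(p)}=J_p:=d\Phi_p\,G^{-1}d\iota_\kappa^\top. \tag{11}$$
Indeed, (11) makes $\iota_\kappa(p_t)$ the gradient flow for $F$. For $\kappa=0$, take the Lipschitz map $F(s,\xi)=\Phi(s/\Lambda,\xi)$. For $\kappa=1$, take the analytic map $F(s,\xi)=\Phi(e^{s/\Lambda},\xi)$.

**Step 5: extension for $\kappa=1/2$.** Write $\iota=\iota_{1/2}$ and $\delta=\iota(p')-\iota(p)$. Whitney's theorem (Stein, 1970, Chapter VI, Theorem 4) gives a map with Lipschitz differential satisfying (11), provided the data are bounded and
$$\|\Phi(p')-\Phi(p)-J_p\delta\|\le C|\delta|^2,\qquad\|J_{p'}-J_p\|\le C|\delta| \tag{12}$$
for all $p,p'\in\Omega$. Under (12) the data extend to the closure of $\iota(\Omega)$. The extension operator is linear and given by locally finite sums, so the scalar statement applies to $H$-valued data by pairing with unit vectors.

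The bounds above give $\|G^{-1}d\iota^\top\|\le C\sqrt r$, $\|J_p\|\le C\sqrt r$ and $\|dJ_p\|\le C/\sqrt r$.

Let $\bar r=\max(r,r')$ and $\Delta=|p-p'|$. The first coordinate of $\iota$ gives $|r-r'|/(2\sqrt{\bar r})\le|\sqrt r-\sqrt{r'}|\le|\delta|$. The bound on $\partial_rW$ then gives $|W(\bar r,\xi_i)-W(\bar r,\xi'_i)|\le C|\delta|$. Combining these with (8),
$$|\delta|\ge c\,\Delta/\sqrt{\max(\bar r,\Delta)}.$$

If $\Delta\ge\bar r/2$, then both $\Delta$ and $\bar r$ are at most $C|\delta|^2$. Thus $\|\Phi(p')-\Phi(p)\|\le C|\delta|^2$ and $\|J_p\|,\|J_{p'}\|\le C|\delta|$, which gives (12).

If $\Delta<\bar r/2$, then $\Delta^2/\bar r\le C|\delta|^2$, and the segment from $p$ to $p'$ has first coordinate at least $\bar r/2$. By Taylor's formula, both $\Phi(p')-\Phi(p)$ and $J_p\delta$ equal $d\Phi_p(p'-p)+O(\Delta^2/\bar r)$. Moreover $\|J_{p'}-J_p\|\le C\Delta/\sqrt{\bar r}$. This gives (12) again. ∎

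### A.7 The $C^k$ and $C^\infty$ maps for one sine wave

**Step 1: reading the direction of the target.** Enlarge $I$ slightly. As in Appendix A.6, choose a finite-dimensional space $V$ of odd functions whose projection satisfies $\|Pw\|\ge\|w\|/2$ for every secant $w$ of the enlarged class.

By homogeneity and passage to the limit, this inequality holds on the planes $\operatorname{span}(e_\omega,e_{\omega'})$ and $\operatorname{span}(e_\omega,\partial_\omega e_\omega)$. Hence $\omega\mapsto\pm Pe_\omega/\|Pe_\omega\|$ are two disjoint embedded arcs in the unit sphere of $V$.

At the points of these arcs with $\omega$ in the original interval, define $g=\pm(1-P)e_\omega/\|Pe_\omega\|$. Using a tubular neighborhood and a cutoff, extend $g$ smoothly to the sphere, with values in the odd functions orthogonal to $V$. Set $\Gamma(\zeta)=(\zeta+g(\zeta))/\|\zeta+g(\zeta)\|$. This map is smooth, its values are odd functions of unit norm, and
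$$f=\|f\|\,\Gamma(Pf/\|Pf\|)\qquad\text{for }f\in\mathcal S_1\setminus\{0\}. \tag{13}$$

**Step 2: the map.** Let $u$ be the constant function $1$, which is orthogonal to odd functions. Choose a nonzero smooth function $\chi_1\ge0$ supported in $[3,4]$. Choose a smooth function $\chi_2$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. On $\mathbb R\times V\times\mathbb R$, define
$$F(s,z,b)=(s^q-N|z|^2)\,u+\chi_1(s)\,z+\chi_2(s)\,b\,\psi(|z|)\,\Gamma(z/|z|),\qquad\theta_0=(4,0,0),$$
with the following choices.

| Regularity | $q$ | $N$ | $\psi(\rho)$ |
|---|---|---|---|
| $C^k$ | $2$ | $100(k+1)$ | $\rho^{k+1}$ |
| $C^\infty$ | $3$ | $1$ | $\exp(-\rho^{-1/2})$ |

The last term of $F$, extended by $0$ at $z=0$, has the stated regularity. Write $\rho=|z|$, $A=s^q-N\rho^2$ and $a=\|f\|$. We prove the exponent $\kappa=1-1/q$. By rescaling, we may assume that $a$ is below any fixed positive constant.

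For $f=0$, the flow keeps $z=0$ and $b=0$. Then $\mathcal L=s^{2q}$ and the claim is immediate. From now on $a>0$.

**Step 3: measurement.** On bounded time intervals, the flow is within $Ca$ of the flow for $f=0$. So $s$ decreases to $1$ in bounded time, at a speed bounded below, and the required inequality holds during this phase.

While $s\ge3$,
$$\dot z=(4NA-2\chi_1^2)\,z+2\chi_1Pf .$$
Thus $z=\lambda Pf$ with $\lambda\ge c$ when $s$ reaches $3$.

For $s\le3$, the loss depends on the direction of $z$ only through $\langle\Gamma(z/|z|),f\rangle$. By (13), this quantity is maximal at the current direction. The angular gradient therefore vanishes, and the direction stays fixed. Since $|\dot\rho|\le C\rho$, we have $ca\le\rho\le Ca$ and $|b|\le Ca$ when $s=1$.

Restart time there. While $s\le2$, the loss is $\mathcal L=A^2+E^2$ with $E=b\psi(\rho)-a$, and
$$\dot s=-2qs^{q-1}A,\qquad\dot\rho=4NA\rho-2Eb\psi'(\rho),\qquad\dot b=-2\psi(\rho)E .$$

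**Step 4: amplification.** Let $t_*$ be the first time at which $\mathcal L=a^{1/4}$, or $A=0$, or $t=a^{-1/4}$. On $[0,t_*]$ we have $0<s\le1$ and $0<\rho\le1$. The last equation gives $\frac d{dt}|b|\le2a$, so $|b|,|E|\le Ca^{3/4}$.

Hence $A^2\ge\mathcal L/2$, which excludes $A=0$. Since $A\le s^q$,
$$|\nabla\mathcal L|^2\ge(2qs^{q-1}A)^2\ge c\,\mathcal L^{1+\kappa}.$$
Integration gives $t_*\le Ca^{-\kappa/4}<a^{-1/4}$. Therefore $\mathcal L=a^{1/4}$ at time $t_*$.

As $\psi'(\rho)\le C\rho$, we have $|\frac d{dt}\log\rho-4NA|\le Ca^{3/2}$. Integrating over $[0,t_*]$ and using the equation for $s$ gives
$$\rho\ge c\,a\,s^{-N}\quad(q=2),\qquad\rho\ge c\,a\,e^{2/(3s)}\quad(q=3).$$
Since $\rho\le1$, it follows that $s\ge ca^{1/N}$ in the first case and $s\ge c/\log(1/a)$ in the second. At time $t_*$ we have $A\le a^{1/8}$, so in both cases $N\rho^2=s^q-A\ge s^q/2$.

**Step 5: local convergence.** Consider the ball of radius $a^{1/20}$ around the value of $(s,\rho,b)$ at time $t_*$. For small $a$, throughout this ball $s\le2$, and both $s$ and $\rho$ exceed half their central values. There,
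$$\psi(\rho)\ge c\,a^{1/100}\quad(q=2),\qquad\psi(\rho)\ge\exp\big(-C\log(1/a)^{3/4}\big)\quad(q=3).$$
In both cases $\min(qs^{q-1},\psi(\rho))\ge a^{1/50}$. Consequently
$$|\nabla\mathcal L|^2\ge(\partial_s\mathcal L)^2+(\partial_b\mathcal L)^2\ge4a^{1/25}\mathcal L .$$
The length traveled in the ball after $t_*$ is thus at most $a^{1/8-1/50}<a^{1/20}$, so the flow never leaves it. Finally, $\mathcal L\le a^{1/4}$ and $\kappa\ge1/2$ give $a^{1/25}\ge\mathcal L^\kappa$. Hence $|\nabla\mathcal L|^2\ge c\,\mathcal L^{1+\kappa}$ at all times, with $c$ independent of the target. ∎
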